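# Perfect detection and almost sure adaptive stabilization of $N$-level quantum angular momentum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuously measured spin resting in an eigenstate of $J_z$ reveals only the product of its level and the measurement gain. A controller that does not know the gain must therefore keep testing the level, and each test may eject the spin from the target. We ask whether the state can nevertheless converge almost surely. Suppose that there are $N\ge4$ levels and that the target has a nonzero eigenvalue. For known frequency and detection efficiency, we prove that a single bounded causal controller achieves convergence for all coupling constants and all initial states if and only if the efficiency is one. For the highest or lowest level under perfect detection, the frequency need not be known, and the infidelity is almost surely $O(t^{-\gamma})$ for every $\gamma<1$. No controller that works for all coupling constants attains an exponent $\gamma>1$. We also characterize the finite families of plants that admit a common stabilizing controller.

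## I. Introduction

Measurement-based feedback can drive a quantum angular momentum system to any eigenstate of the measured observable [1]. The conclusion survives errors in the initial state and the parameters, reduction of the filter, and certain time-varying perturbations [2]–[5]. These robustness results, however, confine the true measurement gain to a range determined by its nominal value.

Enami and Ohki [6] proposed to remove this restriction by tuning the gain online. They found that the tuning law has false equilibria, at which a wrong level and a wrong gain reproduce the observed signal, and they added a decaying feedforward input to avoid them. They obtained a conditional local convergence theorem, and their simulations suggested global convergence. Classical self-tuning regulators have a similar scale ambiguity [7], and diminishing excitation is the standard way to restore identifiability [8].

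In the quantum setting this remedy meets a difficulty. Under continuous measurement, a weak input causes a full jump to another level with a small probability. Almost sure convergence requires these probabilities to be summable at the target, whereas escape from a false equilibrium requires them not to be summable there. The controller sees the same signal in both situations. Can any excitation meet both requirements?

We show that the detector decides the answer. A perfect detector records all of its back-action, which can then be undone [9], [10]. We use this idea to construct weak probes whose effect cancels if the estimated gain is correct and persists otherwise. If both competing plants have imperfect detectors, no such discrimination is possible. To our knowledge, Theorem 4 is the first almost sure stabilization result for these systems that requires no prior bound on the gain.

### A. Contributions

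All results concern bounded causal controllers, $N\ge4$, and a target with nonzero eigenvalue.

- Under perfect detection and for a known frequency, one controller gives almost sure convergence of the state and the gain estimate, for every coupling constant and initial state. For an extremal target, the frequency is not needed and every decay exponent below one is attained (Theorem 4).
- No controller works for all coupling constants when the efficiency is below one. At efficiency one, none does so with a decay exponent above one (Theorem 5 and Corollary 6).
- A finite family of plants has a common stabilizing controller exactly when no two imperfectly detected members give the same mean output, one at the target and the other at a different level (Theorem 7).

### B. Organization

Section II formulates the problem. Section III presents the controller and the results, Section IV applies them to the example of [6], and Section V concludes. The two longer proofs are in the Appendix.

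### C. Notation

The norm $\|\cdot\|$ is Euclidean or Hilbert–Schmidt. The constants $c,C>0$ may change from line to line and may depend on the plants and the input bound. We write $k^{o(1)}$ for a quantity that is $O(k^\alpha)$ for every $\alpha>0$. The drift of an Itô process $V$ is $\mathcal LV$. The output filtration is $(\mathcal F_t)$, and $\mathbb Q_s$ is the law of a Wiener process with drift $2s$.

## II. Problem Formulation

### A. Measurement-based Feedback Quantum Systems

Let $N=2J+1\ge4$. We label the *levels* $n\in\{-J,\dots,J\}$ by eigenvalue, so that $J_ze_n=ne_n$, and put $\rho_n=e_ne_n^*$. The matrix $\mathrm iJ_y$ is real, antisymmetric and tridiagonal, with
$$|(J_y)_{n\pm1,n}|^2=c_{n,\pm}^2:=\tfrac14(J\mp n)(J\pm n+1).$$

A *plant* is a triple $(\omega,M,\eta)$ of a frequency $\omega>0$, a coupling constant $M>0$ and an efficiency $\eta\in(0,1]$. Its *gain* is $\theta=\sqrt{\eta M}$. We call it *perfect* if $\eta=1$. Its state and output satisfy
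$$
\begin{aligned}
d\rho&=\mathrm i[\omega J_z+uJ_y,\rho]\,dt-\tfrac M2[J_z,[J_z,\rho]]\,dt+\theta(J_z\rho+\rho J_z-2x\rho)\,dw,\\
dy&=2\theta x\,dt+dw,\qquad x=\mathrm{Tr}[J_z\rho],
\end{aligned}\tag{1}
$$
where $w$ is a Wiener process. The law of $y$ is denoted by $\mathbb P$, and $D_n=1-\rho_{nn}$ is the infidelity with respect to level $n$. Note that $|x-n|\le2JD_n$.

A *controller* is a progressively measurable functional $u$ of $y$ with $|u|\le\bar u$, where $\bar u>0$ is arbitrary and fixed.

We use the linear form of (1), which also gives well-posedness for every controller [11]. Fix a level $n$, and put $K=J_z-n$, $\mathbb Q=\mathbb Q_{\theta n}$, $W(t)=y(t)-2\theta nt$ and $\mu=M-\theta^2$. Let $B$ be an independent auxiliary Wiener process, and solve
$$
d\psi=\big(\mathrm i\omega K+\mathrm iuJ_y-\tfrac M2K^2\big)\psi\,dt+K\psi\,(\theta\,dW+\sqrt\mu\,dB),\qquad\psi(0)=\sqrt{\rho(0)}.\tag{2}
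$$
Let $\tilde\rho=\mathbb E_B[\psi\psi^*]$, where $\mathbb E_B$ integrates out $B$. Then $\mathrm{Tr}\,\tilde\rho(t)$ is the density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal F_t$, and $\rho=\tilde\rho/\mathrm{Tr}\,\tilde\rho$. In particular, $\mathbb P$ depends affinely on $\rho(0)$. The fundamental matrix of (2) is invertible, so a positive-definite state remains positive-definite.

If $R$ solves the equation in (2) with an additional drift $f$, then $\mathcal L\|R\|^2=2\,\mathrm{Re}\,\mathrm{Tr}[R^*f]$ under $\mathbb Q$. Write $\|\cdot\|_2$ for the root mean square over $(W,B)$. Taking the supremum over stopping times $\tau\le T$ and using the Cauchy–Schwarz inequality gives
$$
\|R(\tau)\|_2\le\|R(0)\|+2\int_0^T\|f(t)\|_2\,dt.\tag{3}
$$

### B. Previous Work

Let $m$ be the target level; the index $\bar n$ of [2], [6] equals $J-m$. Liang, Amini and Mason [2] obtain almost sure convergence when the ratio of the nominal gain to $\theta$ lies in an explicit interval around one, of length $O(1/N)$. Enami and Ohki [6] update the nominal gain by
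$$
d\hat\theta=f(t)\big\{-\hat x^2\hat\theta\,dt+\tfrac12\hat x\,dy\big\},\tag{4}
$$
where $\hat x$ is the value of $x$ in a nominal filter and $f$ is a decreasing weight. If the plant rests at level $n$ and the filter at level $m\ne0$, then $\hat\theta$ tends to $\theta n/m$ in mean square [6, Proposition 4]. The cases $n\ne m$ are the false equilibria.

### C. Problem Statement

Fix a target $m\ne0$, as in [6, Theorem 6]. A controller *stabilizes* a plant if $\rho(t)\to\rho_m$ almost surely for every initial state. As in [6], this is a convergence requirement and does not include Lyapunov stability. We ask when one controller stabilizes a whole family of plants, in particular the family of all $M>0$.

Conjugation by $e^{\mathrm i\pi J_y}$, together with $y\mapsto-y$, replaces $(m,\omega)$ by $(-m,-\omega)$. The arguments below are unchanged if all frequencies are negative. We therefore assume $m>0$.

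## III. Proposed Method and Theoretical Results

### A. Proposed Adaptive Controller

The controller presumes that the current level is the target, estimates the gain accordingly, and tests this presumption with ever weaker probes. Time is divided into episodes $k=2,3,\dots$. Put
$$
L_k=e^{(\log k)^{2/3}},\qquad T_k=1+\sqrt{\log k},\qquad\chi_k=L_k^{-1/3},\qquad\epsilon_k=(k\log k)^{-1/2}.
$$
Episode $k$ has three parts.

1. **Readout.** Apply $u=0$ for a time $L_k$. Let $Y_k$ be the increment of $y$ divided by $2mL_k$.
2. **Decision.** Declare an *alarm* if $k=2$, or $Y_k\le\chi_k$, or $|Y_k-Y_{k-1}|>2\chi_{k-1}$. Otherwise the episode is *quiet*.
3. **Action**, lasting a time $T_k$. After an alarm, apply $u=\bar u$ for one unit of time and then $u=0$. In a quiet episode, let $s$ be the index of the last alarm and set
$$\hat\theta_k=\frac{Y_{s+1}+\dots+Y_k}{k-s}>0.$$
Then apply $\epsilon_kv_{k,\hat\theta_k}$, clipped to $[-\bar u,\bar u]$.

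The *probes* $v_{k,\vartheta}$, $\vartheta>0$, are causal functionals of the output and are defined next. The estimate $\hat\theta_k$ is a sampled version of (4) with $\hat x=m$ and $f$ of order $1/t$. The use of a constant input to leave an unwanted level comes from [1].

### B. Selective Probes

In this subsection, time and output are counted from the start of the action. Suppose that the plant is at a level $n>0$, and take expectations under $\mathbb Q_{\theta n}$. Up to constant factors and complex conjugation, the first-order amplitudes created at the levels $n\pm1$ by $v=v_{k,\vartheta}$ solve
$$
da_\pm=\big((\mathrm i\omega-\tfrac M2)a_\pm+v\big)dt\pm a_\pm(\theta\,dW+\sqrt\mu\,dB),\qquad a_\pm(0)=0.\tag{5}
$$
Define the *leak* by
$$\ell_k(n,\vartheta)=c_{n,+}^2\mathbb E|a_+(T_k)|^2+c_{n,-}^2\mathbb E|a_-(T_k)|^2.$$
Note that $c_{n,-}\ne0$ because $n>0$.

Put $\delta_k=\exp(-\frac15(\log k)^{2/3})$. The probes are *selective* for a plant if the following hold for every level $n>0$, uniformly over $|\vartheta-\theta n/m|\le\delta_k$, as $k\to\infty$.

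- **(S1)** $\sup_{t\le T_k}\mathbb E|v_{k,\vartheta}(t)|^p\le k^{o(1)}$ for every $p\ge1$.
- **(S2)** $\ell_k(n,\vartheta)=O((\log k)^{-1/4})$ if $n=m$.
- **(S3)** $\ell_k(n,\vartheta)\ge c$ if $n\ne m$.

Two of our probes are generated by a bank of linear modes under damping feedback, in the manner of Jurdjevic and Quinn [12] (see [13] for the stochastic setting).

**Lemma 1.** *Take finitely many real pairs $(\lambda_j,\omega_j)$, called modes, with $\omega_j\ne0$ and with $(\lambda_j,|\omega_j|)$ distinct. Let $W$ be a Wiener process, let $\kappa\in(0,1]$, and consider*
$$
dq_j=\big((\mathrm i\omega_j-\tfrac12\lambda_j^2)q_j+v\big)dt+\lambda_jq_j\,dW,\qquad v=-\kappa\,\mathrm{Re}\sum_jq_j.\tag{6}
$$
*Then, with constants independent of $\kappa$,*
$$\mathbb E\|q(t)\|^2\le Ce^{-c\kappa t}\|q(0)\|^2,\qquad\mathbb E\int_0^\infty v^2dt\le\tfrac\kappa2\|q(0)\|^2.$$

*Proof.* Let $S=\mathrm{Re}\sum_jq_j$. Itô's formula gives $\frac d{dt}\mathbb E\|q\|^2=-2\kappa\,\mathbb ES^2$, which proves the second bound.

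The quantity $\mathbb E\int_0^1S^2dt$ is a real quadratic form in $q(0)$ and is continuous in $\kappa\in[0,1]$. Suppose that it vanishes. Then $v=0$ on $[0,1]$, and so
$$\sum_j\mathrm{Re}\big(q_j(0)e^{\mathrm i\omega_jt}\big)Z_{\lambda_j}(t)=0,\qquad Z_\lambda(t):=e^{\lambda W(t)-\lambda^2t}.$$
Since $W(t)$ has full support, the terms belonging to each value of $\lambda$ sum to zero separately. Within such a group the numbers $|\omega_j|$ are distinct and nonzero, so $q(0)=0$.

The form is therefore positive-definite, uniformly in $\kappa$. Hence $\mathbb E\|q(1)\|^2\le(1-c\kappa)\|q(0)\|^2$, and iteration gives the first bound. ∎

Write $W_\vartheta(t)=y(t)-2m\vartheta t$. We use three families of probes.

**Probe I** (for $m=J$; no parameter is used). Let $d=\lceil\log k\rceil$. Choose a real polynomial $h_k$ of degree at most $d+2$ that vanishes at $0$ and $1$, has unit norm in $L^2[0,1]$, and is orthogonal to all polynomials of degree less than $d$. It exists by a dimension count. Set
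$$v_{k,\vartheta}(t)=\dot h_k(t)\,e^{-\vartheta W_\vartheta(t)-\vartheta^2t}\quad(t\le1),\qquad v_{k,\vartheta}(t)=0\quad(t>1).$$
Expansion in Legendre polynomials gives $|h_k|\le d+3$ on $[0,1]$. Markov's polynomial inequality then gives $|\dot h_k|\le2(d+3)^3$.

**Probe II** (for known $\omega$). Use (6), driven by $W_\vartheta$, with $\kappa=1$. The modes $(\pm\vartheta,\omega)$ start at $0$. The modes $(-\vartheta m/j,\omega)$, one for each level $j>0$ other than $m$, start at $1$.

**Probe III** (for a known finite family $\mathcal P$). First round $\vartheta$ to the nearest number $\theta n/m$, where $\theta$ is the gain of a member of $\mathcal P$ and $n>0$ is a level. Call a member *matched* if its gain is $\vartheta$, and an *alias* if its gain is $\vartheta m/j$ for a level $j\ne m$. Use (6), driven by $W_\vartheta$, with the following modes:

- $(\pm\theta,\omega)$ for each perfect matched member, starting at $0$;
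- $(-\theta,\omega)$ for each perfect alias, starting at $1$;
- $(0,1)$, starting at $1$.

Take $\kappa=1$ if all matched members are perfect, and $\kappa=T_k^{-1/2}$ otherwise. For this probe we need the following condition on $\mathcal P$.

**(H)** There are no two imperfect members whose gains satisfy $\theta m=\theta'n$ for a level $n\ne m$.

**Proposition 2.**

1. *If $m=J$, Probe I is selective for every perfect plant. Moreover, for $|\vartheta-\theta|\le\delta_k$,*
$$\ell_k(m,\vartheta)\le k^{o(1)}\big(|\vartheta-\theta|^2+k^{-1}\big).\tag{7}$$
2. *Probe II is selective for every perfect plant with frequency $\omega$.*
3. *Under (H), Probe III is selective for every member of $\mathcal P$.*

*Proof.* Put $\vartheta_0=\theta n/m$, so that $W_\vartheta(t)=W(t)-2m(\vartheta-\vartheta_0)t$. For Probe III and large $k$, the rounding returns $\vartheta_0$ exactly.

Apart from the factor $\dot h_k$, each probe is generated by a linear equation driven by $W$, with bounded coefficients that are Lipschitz in $\vartheta$ near $\vartheta_0$. Itô's formula and Gronwall's inequality give
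$$\mathbb E|v_{k,\vartheta}(t)|^p\le e^{C_pT_k},\qquad\|v_{k,\vartheta}(t)-v_{k,\vartheta_0}(t)\|_2\le e^{CT_k}|\vartheta-\vartheta_0|.$$
The first bound is (S1). Estimate (3) also applies to (5), so
$$\Big|\sqrt{\ell_k(n,\vartheta)}-\sqrt{\ell_k(n,\vartheta_0)}\Big|\le e^{CT_k}|\vartheta-\vartheta_0|.$$
We have $e^{CT_k}=k^{o(1)}$ and $e^{CT_k}\delta_k=o(1/\log k)$. It therefore suffices to treat $\vartheta=\vartheta_0$, where $W_\vartheta=W$.

1) For a perfect plant, (5) has the solution
$$a_-(t)=Z_{-\theta}(t)\int_0^te^{\mathrm i\omega(t-s)}\frac{v(s)}{Z_{-\theta}(s)}\,ds.$$
The process $Z_{-\theta}^2$ is a martingale of mean one. Let $\tilde{\mathbb E}$ be the expectation with density $Z_{-\theta}(1)^2$, under which $\tilde W(t)=W(t)+2\theta t$ is a Wiener process on $[0,1]$. Then
$$\mathbb E|a_-(T_k)|^2=\tilde{\mathbb E}\Big|\int_0^1\dot h_kU\,ds\Big|^2,\qquad U(s)=e^{-\mathrm i\omega s}\frac{Z_{-\vartheta_0}(s)}{Z_{-\theta}(s)}.$$

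If $n=m$, then $U(s)=e^{-\mathrm i\omega s}$, so the noise has cancelled. Integration by parts and Taylor's formula bound the integral by $|\omega|^{d+1}/d!=O(k^{-1})$. Since $c_{J,+}=0$, this proves (S2) and (7).

If $n\ne m$, then $dU=U(\alpha\,ds+(\theta-\vartheta_0)\,d\tilde W)$ for a constant $\alpha\in\mathbb C$, and
$$\int_0^1\dot h_kU\,ds=-\alpha\int_0^1h_kU\,ds-(\theta-\vartheta_0)\int_0^1h_kU\,d\tilde W.$$
The sequence $h_k$ tends weakly to zero in $L^2[0,1]$. The first term thus tends to zero in mean square, by dominated convergence. By Itô's isometry, the mean square of the second term is at least $(\theta-\vartheta_0)^2\min_{s\le1}\tilde{\mathbb E}|U(s)|^2>0$. This proves (S3).

2) If the plant is perfect and $(\pm\theta,\omega)$ is the $j$th mode, then $a_\pm=q_j-q_j(0)e^{\mathrm i\omega t}Z_{\pm\theta}$. Lemma 1 gives
$$\|a_\pm(T_k)\|_2=|q_j(0)|+O(e^{-c\kappa T_k}).\tag{8}$$
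If $n=m$, both modes $(\pm\theta,\omega)$ are present and start at $0$. If $n\ne m$, the mode $(-\vartheta_0m/n,\omega)=(-\theta,\omega)$ starts at $1$. This proves (S2) and (S3).

3) For a perfect member, (8) applies again, with $\kappa T_k\ge\sqrt{T_k}$. For an imperfect member, let $\hat a_\pm=\mathbb E_Ba_\pm$, which solves (5) without the $dB$ term. Applying Itô's formula to $|a_\pm|^2$ and $|\hat a_\pm|^2$ gives
$$\mathbb E|a_\pm(T)|^2=2\,\mathbb E\int_0^Tv\,\mathrm{Re}\,\hat a_\pm\,dt=\mathbb E|\hat a_\pm(T)|^2+\mu\,\mathbb E\int_0^T|\hat a_\pm|^2dt.$$
By the Cauchy–Schwarz inequality,
$$\mu\,\mathbb E\int_0^T|\hat a_\pm|^2dt\le\mathbb E|a_\pm(T)|^2\le\frac4\mu\,\mathbb E\int_0^Tv^2dt.$$

If $n=m$, the member is matched and $\kappa=T_k^{-1/2}$. The upper bound and Lemma 1 give (S2).

If $n\ne m$, condition (H) forces every matched member to be perfect, so $\kappa=1$. On $[0,1]$ the probe then does not depend on $k$. Since $v(0)\ne0$, the process $\hat a_-$ is not identically zero there, and the lower bound gives (S3). ∎

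### C. Global Convergence Property

**Proposition 3.** *If the probes are selective for a plant, the controller of Section III-A stabilizes it. Almost surely there are finitely many alarms and $\hat\theta_k\to\theta$. If (7) also holds, then $D_m(t)=O(t^{-\gamma})$ almost surely for every $\gamma<1$.*

*Proof.* See Appendix A. ∎

**Theorem 4.** *Let $N\ge4$ and $m\ne0$.*

1. *For each $\omega>0$, one controller stabilizes all plants $(\omega,M,1)$ with $M>0$.*
2. *If $|m|=J$, one controller stabilizes all plants $(\omega,M,1)$ with $\omega>0$ and $M>0$. It gives $D_m(t)=O(t^{-\gamma})$ almost surely for every $\gamma<1$.*

*In both cases $\hat\theta_k\to\theta$ almost surely.*

*Proof.* Apply Propositions 2 and 3, with Probe II for the first claim and Probe I for the second. ∎

### D. Limits of Adaptive Stabilization

The next result applies to every controller.

**Theorem 5.** *Let one controller be applied to two plants $(\omega,M,\eta)$ and $(\omega',M',\eta')$ whose gains satisfy $\theta m=\theta'n$ for a level $n\ne m$. Suppose that, for some initial state of the first plant, one of the following holds:*

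- *(i) $\eta<1$, $\eta'<1$, and $\mathbb P(D_m(t)\to0)>0$;*
- *(ii) $\mathbb P(D_m(t)=O(t^{-\gamma}))>0$ for some $\gamma>1$.*

*Then the second plant, started from any positive-definite state, satisfies $t^{-1}\int_0^tx(s)\,ds\to n$ with positive probability. In particular, it is not stabilized.*

*Proof.* See Appendix B. ∎

**Corollary 6.** *Let $N\ge4$ and $m\ne0$, and fix $\omega$ and $\eta$. A controller stabilizing all plants $(\omega,M,\eta)$, $M>0$, exists if and only if $\eta=1$. Under any such controller, the event $D_m(t)=O(t^{-\gamma})$ has probability zero for every $\gamma>1$, every $M$ and every initial state.*

*Proof.* Since $N\ge4$, there is a level $n\ne m$ with the same sign as $m$. Apply Theorem 5 with $M'=Mm^2/n^2$, and use Theorem 4 for existence. ∎

**Theorem 7.** *Let $N\ge4$ and $m\ne0$. A finite family of plants has a common stabilizing controller if and only if it satisfies (H).*

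*Proof.* Necessity is Theorem 5(i). Sufficiency follows from Propositions 2 and 3 with Probe III. ∎

Thus one perfect detector, on either side of an ambiguity, suffices to resolve it. If the plant at the target is perfect, the probe undoes its own effect on that plant. If the plant at the wrong level is perfect, the probe excites it coherently, using an input energy too small to harm the other plant.

## IV. Example

The simulations in [6] use $J=m=2$ and the plant $(0.5,1,0.9)$. The plant $(0.5,4,0.9)$ produces the same mean output at level $1$. By Theorem 5, no controller stabilizes both. Consequently, at $\eta=0.9$, no choice of learning weight, bounded feedforward input and bounded feedback law makes (4) globally convergent for all $M$. This does not conflict with local convergence, or with successful simulations at a given $M$.

Now replace the first plant by $(0.5,0.9,1)$, or the second by $(0.5,3.6,1)$. The gains are unchanged, and so are all output laws for $u=0$. By Theorem 7, either replacement makes the pair simultaneously stabilizable.

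## V. Conclusion and Future Work

For $N\ge4$, a noncentral target, and known frequency and efficiency, almost sure stabilization for all coupling constants is possible exactly when detection is perfect. For extremal targets under perfect detection, the frequency may also be unknown, and the critical decay exponent of the infidelity is one.

The schedule in Section III-A was chosen for the proofs. Escape from a false equilibrium can be very slow, and we give no bound on the transient. For nonextremal targets, we have not determined the best exponent or treated a frequency that ranges over an interval.

## Appendix A. Proof of Proposition 3

Let $\sigma_k$ be the state at the end of readout $k$. We use the standard description of a non-demolition record as a mixture over levels (see, e.g., [14]). Given the entire output, draw levels $\nu_k$ independently, with $\nu_k=j$ having probability $(\sigma_k)_{jj}$.

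Let $\mathcal G_k$ be generated by $\nu_2,\dots,\nu_k$ and the output up to the end of readout $k$. Given $\mathcal G_k$, the future output is still that of the plant started from $\sigma_k$.

**Lemma 8.**

1. *The variables $\zeta_k=Y_k-\theta\nu_k/m$ are independent centered Gaussians with variances $(4m^2L_k)^{-1}$.*
2. *$\mathbb P(\nu_{k+1}=j\mid\mathcal G_k)$ is the conditional mean of $\rho_{jj}$ at the end of action $k$.*
3. *Almost surely, $1-(\sigma_k)_{\nu_k\nu_k}\le k^{-2}$ for all large $k$.*

*Proof.* Count time from the start of a readout. For $u=0$, equation (2) gives $\tilde\rho_{jj}(t)=\rho_{jj}(0)\,(d\mathbb Q_{\theta j}/d\mathbb Q)|_{\mathcal F_t}$. Hence, given the past, $\nu_k=j$ has probability $\rho_{jj}(0)$, and the readout then has law $\mathbb Q_{\theta j}$. This proves the first two claims.

The same formula gives
$$\mathbb E\sqrt{\rho_{jj}(t)\rho_{ll}(t)}=\sqrt{\rho_{jj}(0)\rho_{ll}(0)}\;e^{-\theta^2(j-l)^2t/2}.$$
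Therefore
$$\mathbb E[1-(\sigma_k)_{\nu_k\nu_k}]=\sum_{j\ne l}\mathbb E[(\sigma_k)_{jj}(\sigma_k)_{ll}]\le Ne^{-\theta^2L_k/2}.$$
Markov's inequality and the Borel–Cantelli lemma prove the third claim. ∎

**Lemma 9.** *There is $c_0>0$ such that $\mathbb P(\nu_{k+1}=m\mid\mathcal G_k)\ge c_0$ whenever episode $k$ has an alarm.*

*Proof.* Mean populations are constant while $u=0$. By compactness, it suffices to show that one unit of time with $u=\bar u$ gives level $m$ a positive mean population, from every state $\sigma$.

Put $G=\mathrm i(\omega J_z+\bar uJ_y)-\frac M2J_z^2$ and $J(s)=e^{-sG}J_ze^{sG}$. By the Dyson expansion, this population equals
$$\sum_{r\ge0}M^r\int_{0<s_1<\dots<s_r<1}\big\|e_m^*e^GJ(s_r)\cdots J(s_1)\sqrt\sigma\big\|^2ds.$$
If it vanishes, analyticity gives $e_m^*e^GA\sqrt\sigma=0$ for every $A$ in the unital algebra generated by the matrices $J(s)$. This algebra contains $J_z$ and $J'(0)=\mathrm i\bar u[J_z,J_y]$. The first has simple spectrum and the second connects all adjacent levels, so the algebra contains all matrices. Then $\sigma=0$, a contradiction. ∎

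**Lemma 10.** *Suppose that a quiet action starts from a state with $D_n\le k^{-2}$ and uses a probe $v=v_{k,\vartheta}$ satisfying (S1). Count time from its start. For every $p\ge1$, uniformly in $g\in(0,1]$,*
$$\Big|\big(\mathbb E_{\mathbb P}D_n(T_k)\big)^{1/2}-\epsilon_k\sqrt{\ell_k(n,\vartheta)}\Big|\le k^{-1+o(1)},\tag{9}$$
$$\mathbb P\Big(\max_{t\le T_k}D_n(t)\ge g\Big)\le k^{o(1)}\big((kg)^{-p}+k^{-2}g^{-1}\big).\tag{10}$$

*Proof.* Work under $\mathbb Q=\mathbb Q_{\theta n}$. Let the vector $\xi$ solve the equation in (2) with $u=0$, additional drift $\mathrm ivJ_ye_n$, and $\xi(0)=0$. It has components only at the levels $n\pm1$, and $\|\xi(T_k)\|_2^2=\ell_k(n,\vartheta)$. By (S1) and the Burkholder–Davis–Gundy and Gronwall inequalities,
$$\mathbb E_{\mathbb Q}\sup_{t\le T_k}\|\xi(t)\|^{2p}\le e^{C_pT_k}k^{o(1)}=k^{o(1)}.$$

Put $\alpha=e_n^*\psi(0)$, so that $1-k^{-2}\le\|\alpha\|^2\le1$. Write
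$$\psi=(e_n+\epsilon_k\xi)\alpha+R.$$
Then $\|R(0)\|\le k^{-1}$, and $R$ solves the equation in (2) with additional drift
$$f=\big(\mathrm i(u-\epsilon_kv)J_ye_n+\mathrm i\epsilon_kuJ_y\xi\big)\alpha.$$
Clipping gives $|u|\le\epsilon_k|v|$ and $|u-\epsilon_kv|\le\epsilon_k^2v^2/\bar u$. Thus $\|f\|\le C\epsilon_k^2(v^2+|v|\|\xi\|)$. By (3), $\|R(\tau)\|_2\le k^{-1+o(1)}$, uniformly over stopping times $\tau\le T_k$.

Let $\Pi=I-\rho_n$. Since $\mathbb E_{\mathbb P}D_n(T_k)=\|\Pi\psi(T_k)\|_2^2$ and $\Pi\psi=\epsilon_k\xi\alpha+\Pi R$, estimate (9) follows.

For (10), let $\tau$ be the first time at which $D_n\ge g$, capped at $T_k$, and let $A=\{D_n(\tau)\ge g\}$. Write $\|\cdot\|_B^2=\mathbb E_B\|\cdot\|^2$, and put $X_1=\epsilon_k\|\xi(\tau)\|_B$ and $X_2=\|R(\tau)\|_B$. On $A$,
$$\sqrt g\,(\|\alpha\|-X_1-X_2)\le\sqrt g\,\|\psi(\tau)\|_B\le\|\Pi\psi(\tau)\|_B\le X_1+X_2,$$
so $\max(X_1,X_2)\ge\sqrt g/8$. Consequently,
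$$\mathbb P(A)=\mathbb E_{\mathbb Q}\big[1_A\|\psi(\tau)\|_B^2\big]\le\frac4g\,\mathbb E_{\mathbb Q}\big[X_2^2+X_1^21_{\{X_1\ge\sqrt g/8\}}\big]\le\frac4g\,\mathbb E_{\mathbb Q}X_2^2+\frac{C_p}{g^p}\,\mathbb E_{\mathbb Q}X_1^{2p}.$$
The bounds on $R$ and $\xi$ give (10). ∎

We now prove the proposition. We repeatedly use Lévy's form of the Borel–Cantelli lemma [15, §12.15]: up to a null set, events $A_k\in\mathcal G_{k+1}$ occur infinitely often exactly when $\sum_k\mathbb P(A_k\mid\mathcal G_k)=\infty$. All statements below hold almost surely.

*Step 1: the decisions are eventually correct.* By Lemma 8, $|\zeta_k|\le\chi_k$ for large $k$. Since $\chi_k\downarrow0$, a late episode has an alarm exactly when $\nu_k\le0$ or $\nu_k\ne\nu_{k-1}$.

In a late quiet episode, all but a bounded number of the terms in $\hat\theta_k$ therefore satisfy $|Y_j-\theta\nu_k/m|\le\chi_j$. Exceptional terms occur only if the last alarm precedes a fixed random index, and then they contribute $O(1/k)$. As $\chi_j$ decreases,
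$$\Big|\hat\theta_k-\frac{\theta\nu_k}m\Big|\le\frac1{k-2}\sum_{j=3}^k\chi_j+O(k^{-1})\le\chi_{\lceil\sqrt k\rceil}+O(k^{-1/2})\le\delta_k$$
for large $k$. The last inequality uses $2^{-2/3}/3>1/5$.

Let $\pi_k=\mathbb P(\nu_{k+1}\ne\nu_k\mid\mathcal G_k)$. Lemma 8, estimate (9) and selectivity show that, in all late quiet episodes,
$$\pi_k\le\frac C{k(\log k)^{5/4}}\quad\text{if }\nu_k=m,\qquad\pi_k\ge\frac c{k\log k}\quad\text{if }\nu_k\ne m.\tag{11}$$

*Step 2: there are finitely many alarms.* The first bound in (11) is summable. Hence every sufficiently late quiet episode at level $m$ is followed by another one.

Suppose that there are infinitely many alarms. By Lemma 9, $\nu_k=m$ infinitely often. If infinitely many of these episodes have alarms, a second application of Lemma 9 gives $\nu_k=\nu_{k+1}=m$ infinitely often. In either case there are arbitrarily late quiet episodes at level $m$. The alarms then stop, a contradiction.

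*Step 3: the final level is the target.* By Steps 1 and 2, $\nu_k$ is eventually constant. Its value cannot differ from $m$, because the second bound in (11) is not summable. Thus $\nu_k=m$ eventually, and $\hat\theta_k\to\theta$.

*Step 4: convergence in continuous time.* During a readout, $D_m$ is a nonnegative martingale. By (10) and Doob's inequality, the conditional probability that $D_m$ reaches $g$ during action $k$ or readout $k+1$ is eventually at most
$$k^{o(1)}\big((kg)^{-p}+k^{-2}g^{-1}\big)+\pi_k/g.\tag{12}$$
For fixed $g$ and $p=2$ this is summable. Hence $D_m(t)\to0$, which means $\rho(t)\to\rho_m$.

Finally, assume (7). Gaussian tail bounds give $\sum_{j\le k}\zeta_j=O(\sqrt{k\log k})$, so $|\hat\theta_k-\theta|^2=O(k^{-1}\log k)$. Then (7) and (9) give $\pi_k\le k^{-2+o(1)}$. For $0<\gamma<1$, the bound (12) is summable with $g=k^{-\gamma}$ and $p>1/(1-\gamma)$. Episode $k$ ends by time $k^{1+o(1)}$, and $\gamma<1$ is arbitrary. This proves the stated rate. ∎

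## Appendix B. Proof of Theorem 5

Convergence of the first plant need not make $u$ square integrable, since $u$ may oscillate rapidly. We therefore measure the input through
$$\dot z=-z+u,\qquad z(0)=0.$$
The process $z$ is the same functional of $y$ for both plants, and $|z|\le\bar u$, $|\dot z|\le2\bar u$. We show that convergence of the first plant forces $z$ to be small, and that such an input may leave the second plant at level $n$.

*Step 1: a rotated frame.* Consider any plant and any reference level $i$, and write $D=D_i$. Put $\check\rho=e^{-\mathrm izJ_y}\rho\,e^{\mathrm izJ_y}$. It satisfies (1) with the same $x$, with $u$ replaced by $z$, and with $J_z$ replaced by $J_z+F$, where $\|F\|\le C|z|$. Define
$$p_j=\check\rho_{jj},\qquad\check b_j^2=\sum_{l\ne j}|\check\rho_{lj}|^2\le p_j,\qquad\check D=1-p_i.$$
The rotation changes $\sqrt D$ by $O(|z|)$, so
$$D\le2\check D+Cz^2,\qquad\check D\le2D+Cz^2.\tag{13}$$

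A commutator with $J_z$ has zero diagonal. Moreover, $[F,X]_{jj}$ involves only the off-diagonal entries in row and column $j$ of $X$, and $|(F\check\rho)_{jj}|\le C|z|\sqrt{p_j}$. It follows that
$$dp_j=O(|z|\check b_j+z^2)\,dt+\big(2\theta(j-x)p_j+O(|z|\sqrt{p_j})\big)\,dw.\tag{14}$$

Suppose that $D\le1/(4J)$. For $j\ne i$ we then have $|j-x|\ge1/2$, so the squared diffusion coefficient in (14) is at least $cp_j^2-Cz^2p_j$. With $\Phi=\sum_{j\ne i}p_j^2$, Young's inequality and (13) give
$$\mathcal L\Phi\ge\sum_{j\ne i}\big(cp_j^2-C|z|p_j^{3/2}-Cz^2p_j\big)\ge cD^2-Cz^4.\tag{15}$$

*Step 2: the first plant forces a small input.* Take $i=m$, and put
$$b^2=\sum_{l\ne m}|\rho_{lm}|^2,\qquad\Gamma=b^2+D^2\le2D.$$
Let $\alpha=\mathrm i(J_y)_{m-1,m}$, a nonzero real number. Entries of $\rho$ outside row and column $m$ are bounded by $D$. Since $u$ is bounded, (1) gives
$$d\rho_{m-1,m}=\alpha u\,dt+O(\sqrt\Gamma)\,dt+O(\sqrt\Gamma)\,dw.$$
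Thus $r=z-\mathrm{Re}\,\rho_{m-1,m}/\alpha$ satisfies $dr=(-r+O(\sqrt\Gamma))\,dt+O(\sqrt\Gamma)\,dw$. Hence
$$|z-r|\le C\sqrt\Gamma,\qquad\mathcal Lr^2\le-r^2+C\Gamma,\qquad\mathcal Lr^4\le-r^4+C\Gamma^2.\tag{16}$$

In case (i), the undetected part of the measurement destroys purity. Because $M>\theta^2$, for small $D$ we have
$$\mathcal L(-\mathrm{Tr}\,\rho^2)=\sum_{j,l}\big(M(j-l)^2-\theta^2(j+l-2x)^2\big)|\rho_{jl}|^2\ge cb^2-CD^2.$$
Consider the bounded process $\Psi=-\mathrm{Tr}\,\rho^2+A_1\Phi-A_2r^4$. Choose $A_1$ large enough that (15) absorbs the term $-CD^2$. Then choose $A_2$ large enough that (16) absorbs the resulting term in $z^4$. For some $d_1>0$ this gives
$$\mathcal L\Psi\ge c\Gamma-C\Gamma^2\ge\tfrac c2\Gamma\qquad\text{when }D\le d_1.$$

For an integer $t_1\ge1$, let $\tau=\inf\{t\ge t_1:D>d_1\}$. Dynkin's formula gives $\mathbb E\int_{t_1}^\tau\Gamma\,dt<\infty$, and then (16) gives $\mathbb E\int_{t_1}^\tau z^2dt<\infty$. By hypothesis, $\mathbb P(\tau=\infty)>0$ for some $t_1$. Set $\beta=0$ in this case.

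In case (ii), decrease $\gamma>1$ slightly. Then $\tau=\inf\{t\ge t_1:D>t^{-\gamma}\}$ is infinite with positive probability for some $t_1\ge1$. Choose $0<\beta<\min(\gamma-1,1/2)$. On $[t_1,\tau)$, (16) gives
$$\mathcal L(t^\beta r^2)\le-\tfrac12t^\beta r^2+Ct^{\beta-\gamma}.$$
Hence $\mathbb E\int_{t_1}^\tau t^\beta z^2dt<\infty$.

In both cases, $\int_1^\infty(t^\beta z^2+D^2)\,dt$ is finite with positive $\mathbb P$-probability. Put $\mathbb Q=\mathbb Q_{\theta m}=\mathbb Q_{\theta'n}$. On that event, the density
$$\frac{d\mathbb Q}{d\mathbb P}\Big|_{\mathcal F_t}=\exp\Big(-2\theta\int_0^t(x-m)\,dw-2\theta^2\int_0^t(x-m)^2ds\Big)$$
has a positive limit $\mathbb P$-almost surely. This limit is the density of the absolutely continuous part of $\mathbb Q$. Since $y(t)/t\to2\theta'n$ holds $\mathbb Q$-almost surely, we conclude that
$$\mathbb Q(\mathcal E)>0,\qquad\mathcal E:=\Big\{\int_1^\infty t^\beta z^2dt<\infty,\ \ \frac{y(t)}t\to2\theta'n\Big\}.\tag{17}$$

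*Step 3: a Lyapunov function for the second plant.* From now on the state is that of the second plant, and $i=n$. We construct a bounded $V\ge\check D/2$ and $d_0>0$ such that, for $t\ge1$ and $D\le d_0$,
$$\mathcal LV\le-cD^2+C(t^\beta z^2+t^{-3/2}).\tag{18}$$

In case (i), for $j\ne n$,
$$d\check\rho_{jn}=\Big(\big(\mathrm i\omega'(j-n)-\tfrac{M'}2(j-n)^2\big)\check\rho_{jn}+O(|z|)\Big)dt+\big(\theta'(j+n-2x)\check\rho_{jn}+O(|z|)\big)dw.$$
Since $M'>\theta'^2$, this gives $\mathcal L\check b_n^2\le-c\check b_n^2+Cz^2$ for small $D$. By (14), $\mathcal L\check D\le C(|z|\check b_n+z^2)$. Together with (15), these bounds prove (18) for
$$V=\check D+\check b_n^2-\tfrac12\Phi.$$
The inequality $V\ge\check D/2$ follows from $\Phi\le\check D^2$.

In case (ii), take
$$V=\sum_{j\ne n}(p_j+t^{-2})^{1-\beta/2}.$$
Apply Itô's formula with (14), and use $p_j^2/(p_j+t^{-2})\ge p_j-t^{-2}$ and Young's inequality. This gives
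$$\mathcal LV\le\sum_{j\ne n}(p_j+t^{-2})^{-\beta/2}\big(-cp_j+Cz^2+Ct^{-2}\big)\le-c\check D+Ct^\beta(z^2+t^{-2}).$$
Now (13) and $\beta<1/2$ imply (18).

*Step 4: the second plant is trapped.* Let $\varepsilon>0$ be small. The constants below do not depend on $\varepsilon$ or $t_0$. For $t_0\ge\varepsilon^{-2}$, define
$$\tau_1=\inf\Big\{t\ge t_0:z(t)^2+\int_{t_0}^ts^\beta z(s)^2ds\ge\varepsilon\Big\}.$$
On $\mathcal E$, the function $z$ is Lipschitz and square integrable, so it tends to zero. We can therefore choose $t_0$ with $\mathbb Q(\mathcal E\cap\{\tau_1=\infty\})\ge\mathbb Q(\mathcal E)/2$.

Let $\mathbb P''$ be the following law of $y$. Up to time $t_0$ it is $\mathbb Q$. Afterwards $y$ is generated by the second plant, restarted from $\rho_n$, under the same controller. For this restarted state, put $\tau_2=\inf\{t\ge t_0:D\ge d_0\}$ and $\tau=\tau_1\wedge\tau_2$.

On $\{\tau_1>t_0\}$, (13) gives $V(t_0)\le C\sqrt\varepsilon$. On $\{\tau_2<\tau_1\}$, it gives $V(\tau_2)\ge d_0/8$. By (18) and Dynkin's formula,
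$$\mathbb P''(\tau_2<\tau_1)+\mathbb E''\int_{t_0}^\tau D^2dt\le C\sqrt\varepsilon.$$

By Girsanov's theorem, the relative entropy of $\mathbb P''$ with respect to $\mathbb Q$ on $\mathcal F_\tau$ is
$$2\theta'^2\,\mathbb E''\int_{t_0}^\tau(x-n)^2dt\le C\sqrt\varepsilon.$$
Pinsker's inequality bounds their total variation distance on $\mathcal F_\tau$ by $C\varepsilon^{1/4}$. The event $(\mathcal E\cap\{\tau=\infty\})\cup\{\tau_2<\tau_1\}$ belongs to $\mathcal F_\tau$ and contains $\mathcal E\cap\{\tau_1=\infty\}$. Hence, by (17),
$$\mathbb P''(\mathcal E)\ge\tfrac12\mathbb Q(\mathcal E)-C\varepsilon^{1/4}>0$$
when $\varepsilon$ is small enough.

Finally, let $\mathbb P'$ be the actual law of the second plant, with a positive-definite initial state. It is equivalent to $\mathbb Q$ on $\mathcal F_{t_0}$. Its state at $t_0$ is positive-definite and so dominates a positive multiple of $\rho_n$. The law of the future output depends affinely on that state, which gives $\mathbb P''\ll\mathbb P'$. Thus $\mathbb P'(\mathcal E)>0$. On $\mathcal E$, the output equation and $w(t)/t\to0$ yield $t^{-1}\int_0^tx\,ds\to n$. ∎
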